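\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}

\title{Higher-order Taylor approximation methods with optimal superlinear convergence to approximate stationary points of composite problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $g(F(x))+h(x)$, where $g$ is Lipschitz and $F$ has a Lipschitz $p$th derivative. The regularized higher-order Taylor approximation method (RHOTA) of Nabou and Necoara uses $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations to come within distance $\mathcal O(\epsilon^{1/p})$ of an $\epsilon$-stationary point. We show that any distance $\delta$ can be reached with only $\log_{p+1}\log(1/\delta)+\mathcal O(1)$ further evaluations. For this we introduce a refinement whose iterates converge with R-order $p+1$ to an $\epsilon$-stationary point. It needs no error bound, Kurdyka--\L{}ojasiewicz property, nondegeneracy or convexity. For $p\ge2$, a variant converges with R-order $(p+1)/2$ to an approximate second-order stationary point. We prove matching lower bounds for all randomized algorithms, so both orders are optimal. Finally, for possibly rank-deficient nonlinear least-squares, we obtain a complexity that is doubly logarithmic in the residual tolerance, without any global nonconvex minimization.
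\end{abstract}

\section{Introduction}
This paper is concerned with the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x):=g(F(x))+h(x),
\end{equation}
where $F=(F_1,\dots,F_m)$ has a Lipschitz derivative of order $p\ge1$, $g:\R^m\to\R$ is Lipschitz, and $h$ is proper and lower semicontinuous (lsc). The choice $g=\|\cdot\|$, $h=0$ gives nonlinear least-squares. The choice $g=\rho\|\cdot\|$ gives the exact penalty function for minimizing $h$ subject to $F(x)=0$.

The subgradients of $f$ may stay large along a sequence that converges to a minimizer. The usual goal is therefore a point within distance $\delta$ of some $y$ with $\dist(0,\partial f(y))\le\epsilon$. The two tolerances have different meanings. For an exact penalty function with nondegenerate constraints, $y$ is feasible, so $\epsilon$ measures the dual residual while $\delta$ controls the constraint violation of the point that is returned. One often wants $\delta$ to be far smaller than $\epsilon$. We determine the cost of this request.

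\medskip\noindent\textbf{Methods based on Taylor models:}
For $p=1$ and convex $g,h$, the regularized Gauss--Newton method \cite{Nes07} reaches $\delta=\mathcal O(\epsilon)$ in $\mathcal O(\epsilon^{-2})$ iterations \cite{DP19}. For general Taylor-like models, Drusvyatskiy, Ioffe and Lewis \cite{DIL21} deduce from Ekeland's principle that a point of small slope exists within a distance proportional to the step length. Cartis, Gould and Toint \cite{CGT20} prove the bound $\mathcal O(\epsilon^{-(p+1)/p})$ for a criticality measure. The closest work is that of Nabou and Necoara \cite{NN25}. Their main theorem \cite[Theorem 4.3]{NN25} shows that, among the first $k$ iterates of RHOTA, there is a point $x$ for which some auxiliary point $y$ satisfies
\begin{equation}\label{eq:old}
\dist(0,\partial f(y))=\mathcal O\big(k^{-\frac p{p+1}}\big),\qquad \|x-y\|=\mathcal O\big(k^{-\frac1{p+1}}\big).
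\end{equation}
The point $y$ is not computed, and the distance bound gets worse as $p$ grows. To reach a prescribed $\delta$, \eqref{eq:old} requires $\mathcal O(\delta^{-(p+1)})$ iterations. Tuning the free parameter in Ekeland's principle gives $\mathcal O(1/(\epsilon\delta))$, which is still polynomial in $1/\delta$.

Superlinear rates are usually derived locally, under an error bound or a growth condition; see \cite{GU26,LW26,Nes07}. For general Lipschitz functions accessed through a local oracle, approaching an $\epsilon$-stationary point is intractable even for constant $\epsilon$ and $\delta$ \cite{KS22}.

\medskip\noindent\textbf{Contributions:}
Let $L$ be the smoothness constant of Section \ref{sec:method}, let $\Delta$ bound the initial gap, and put $R=(\epsilon/L)^{1/p}$.

\smallskip\noindent(i) We give a refinement of RHOTA that \emph{converges with R-order $p+1$ under the hypotheses of \cite[Theorem 4.3]{NN25} alone} (Theorem \ref{th:main}). Convexity of $g$ and $h$ is not used. After $k$ steps of RHOTA and $k$ steps of refinement, \eqref{eq:old} improves to
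\[
\dist(0,\partial f(y))=\mathcal O\big(k^{-\frac p{p+1}}\big),\qquad \|x-y\|=\mathcal O\big(2^{-(p+1)^k}\big).
\]

\noindent(ii) For $p\ge2$, a variant converges with R-order $(p+1)/2$ to a point that also satisfies an approximate \emph{second-order} condition.

\smallskip\noindent(iii) We prove \emph{matching lower bounds} (Theorem \ref{th:lower}). They hold for convex $g,h$ and for randomized algorithms that see all derivatives of $F$. For stationarity of order $q\in\{1,2\}$, $q\le p$, and small $\epsilon$ and $\delta/R$, the dimension-free evaluation complexity is
\begin{equation}\label{eq:exact}
\Theta\Big(\Delta L^{\frac1p}\epsilon^{-\frac{p+1}p}\Big)+\log_{\frac{p+1}q}\log_2\frac R\delta .
\end{equation}
The constants in $\Theta$ depend only on $p$, and the second term has coefficient exactly one.

\smallskip\noindent(iv) As in \cite{NN25}, these bounds count evaluations of $F$ and its derivatives, and for $p\ge2$ they require nearly global minimizers of nonconvex models over balls. For \emph{nonlinear least-squares} with a bounded Lipschitz Jacobian we remove this requirement (Theorem \ref{th:nls}).

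\smallskip
Our algorithm accumulates summable penalties centered at the iterates. This device comes from the proofs of the variational principles of Ekeland \cite{Eke74} and Borwein and Preiss \cite{BP87}; see \cite{Bri26} for a constructive version of the former and \cite{AZ18} for recursive regularization in convex optimization. Superlinearly shrinking trust regions are used in \cite{GU26} under a growth condition. The new point here is that the penalties supply enough growth by themselves, while changing the stationarity bound only by a constant factor.

\smallskip\noindent\emph{Content.} Section \ref{sec:prelim} fixes the notation, Section \ref{sec:method} describes the algorithm and Section \ref{sec:conv} analyzes it. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:nls} treats nonlinear least-squares.

\section{Notations and preliminaries}\label{sec:prelim}
Norms are Euclidean, or the induced operator norms. We write $T_p^F(y;x)$ for the Taylor polynomial of $F$ of order $p$ at $x$. If $D^pF_i$ is $L_p^i$-Lipschitz and $L_p=(L_p^1,\dots,L_p^m)$, Taylor's theorem gives
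\begin{equation}\label{eq:taylor}
\|F(y)-T_p^F(y;x)\|\le\frac{\|L_p\|}{(p+1)!}\|y-x\|^{p+1},\quad
\|\nabla F(y)-\nabla T_p^F(y;x)\|\le\frac{\|L_p\|}{p!}\|y-x\|^{p}.
\end{equation}
The limiting subdifferential is $\partial f$, and $S_f(x):=\dist(0,\partial f(x))$. We use two standard facts \cite[Chapter 10]{RW98}. If $f$ is proper and lsc, $Q$ is convex and finite, and $z$ minimizes $f+Q$, then
\begin{equation}\label{eq:fermat}
0\in\partial f(z)+\partial Q(z).
\end{equation}
If $g$ is convex and finite and $F$ is $C^1$, then $\partial(g\circ F)(x)=\nabla F(x)^T\partial g(F(x))$.

A point $z\in\dom f$ is \emph{$\epsilon$-stationary} if $S_f(z)\le\epsilon$. It is \emph{$(\epsilon,\gamma)$-second-order stationary} if there is $v$ with $\|v\|\le\epsilon$ such that
\begin{equation}\label{eq:second}
f(y)\ge f(z)+\langle v,y-z\rangle-\frac\gamma2\|y-z\|^2+o(\|y-z\|^2)\qquad\text{as }y\to z.
\end{equation}
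This implies $v\in\partial f(z)$. For $f\in C^2$ it means $\|\nabla f(z)\|\le\epsilon$ and $\nabla^2f(z)\succeq-\gamma I$. The symbols $c_p,C_p$ denote positive constants that depend only on $p$ and may change from line to line.

\section{Refined higher-order Taylor approximation method}\label{sec:method}
We work under the following conditions.
\begin{assumption}\label{as:1}
In problem \eqref{eq:problem}:
\begin{enumerate}
\item Each $F_i$ is $p$ times differentiable and $D^pF_i$ is $L_p^i$-Lipschitz.
\item The function $g$ is $L_g$-Lipschitz, and $h$ is proper and lsc.
\item The value $f^*:=\inf f$ is finite.
\end{enumerate}
\end{assumption}
Fix $x_0\in\dom f$ and positive numbers $L\ge L_g\|L_p\|$ and $\Delta\ge f(x_0)-f^*$. By \eqref{eq:taylor}, the model $\hat f(y;x):=g(T_p^F(y;x))+h(y)$ satisfies
\begin{equation}\label{eq:model}
|\hat f(y;x)-f(y)|\le\frac L{(p+1)!}\|y-x\|^{p+1}\qquad\forall y\in\dom f.
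\end{equation}
Section \ref{sec:conv} uses the smoothness of $F$ only through this inequality.

\begin{definition}
Let $R:=(\epsilon/L)^{1/p}$. An \emph{$(\epsilon,\delta)$-solution of order $1$} is a point within distance $\delta$ of an $\epsilon$-stationary point. An \emph{$(\epsilon,\delta)$-solution of order $2$} is a point within distance $\delta$ of an $(\epsilon,\epsilon/R)$-second-order stationary point.
\end{definition}
For $p=2$, the curvature tolerance $\epsilon/R=\sqrt{L\epsilon}$ is the customary one \cite{NP06}.

We recall RHOTA, with the conditions imposed in \cite[Theorem 4.3]{NN25}. Fix $M>L$, $\mu>M+L$ and $\theta\ge0$, and put
\[
s_M(y;x):=\hat f(y;x)+\frac M{(p+1)!}\|y-x\|^{p+1},\qquad D_k:=\Big(\frac{(p+1)!}\mu(f(x_k)-f^*)\Big)^{\frac1{p+1}}.
\]
With $r_k:=\|x_{k+1}-x_k\|$, the iterates of RHOTA satisfy
\begin{align}
s_M(x_{k+1};x_k)&\le f(x_k),\label{eq:des}\\
s_M(x_{k+1};x_k)&\le\min_{\|y-x_k\|\le D_k}s_M(y;x_k)+\frac\theta{(p+1)!}r_k^{p+1}.\label{eq:inx}
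\end{align}
By \eqref{eq:model}, $s_M(\cdot;x_k)$ is coercive. Its global minimizers satisfy both conditions, so $f^*$ need not be known. From \eqref{eq:model} and \eqref{eq:des} one obtains the decrease of \cite[Theorem 4.1]{NN25}:
\begin{equation}\label{eq:dec}
f(x_{k+1})\le f(x_k)-\frac{M-L}{(p+1)!}r_k^{p+1}.
\end{equation}
A better analysis of RHOTA cannot give \eqref{eq:exact}, as the next example shows.

\begin{example}
Let $f(x,t)=|1-\alpha x|+|t-x^2/2|$ with $0<\alpha\le1/4$, and take $p=1$, $M=2$ and exact steps. Write $e=t-x^2/2$. Suppose $x\in[0,1]$ and $e\in[-\alpha^2/8,0]$. The optimality conditions of the convex subproblem show that the step is $(s,xs-e)$, where
\[
s=\frac{\alpha+2xe}{2(1+x^2)}\in\Big[\frac\alpha5,\frac\alpha2\Big],
\]
and the new value of $e$ is $-s^2/2$. Starting from $(0,-\alpha^2/8)$, the first $\lfloor2/\alpha\rfloor$ iterates therefore stay at distance at least $\alpha^2/100$ from the parabola $e=0$. Off this parabola $S_f\ge1$. Hence, for $\epsilon<1$, RHOTA can need $\Omega(\delta^{-1/2})$ iterations to reach an $(\epsilon,\delta)$-solution.
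\end{example}

The following refinement can be started from any step of RHOTA. Each of its iterations evaluates $F$ and its derivatives at one point.

\begin{algo}[Refinement]\label{alg:ref}
Given $x_k,x_{k+1}$ with $r:=r_k>0$, and $q\in\{1,2\}$ with $q\le p$, set
\[
\omega:=\frac{p+1}q,\qquad H:=\frac{\mu+\theta}{(p+1)!},\qquad \rho_j:=2^{1-j-\omega^j}r,\qquad\lambda_j:=\frac{H\rho_j^{p+1}}{\rho_{j+1}^q}.
\]
Let $z_0:=x_{k+1}$ and $Q_0(y):=\frac\mu{(p+1)!}\|y-x_k\|^{p+1}$. For $j\ge0$:
\begin{enumerate}
\item Set $Q_{j+1}(y):=Q_j(y)+\lambda_j\|y-z_j\|^q$ and $\mathcal B_j:=\{y:\|y-z_j\|\le\rho_{j+1}\}$.
\item Compute $z_{j+1}\in\mathcal B_j$ such that
\begin{equation}\label{eq:sub}
\hat f(z_{j+1};z_j)+Q_{j+1}(z_{j+1})\le\min_{y\in\mathcal B_j}\big\{\hat f(y;z_j)+Q_{j+1}(y)\big\}+\frac\theta{(p+1)!}\rho_{j+1}^{p+1}.
\end{equation}
\end{enumerate}
If $r=0$, set $z_j:=x_k$ for all $j$.
\end{algo}
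Like \eqref{eq:inx}, condition \eqref{eq:sub} asks for an inexact minimizer of a regularized Taylor model over a ball. The minimum is attained and finite, because $\mathcal B_j$ is compact and, by induction, $z_j\in\dom f$. If $p=1$ and $g,h$ are convex, all subproblems are convex.

\section{Convergence analysis of the refined method}\label{sec:conv}
We first show that every $z_j$ nearly minimizes a perturbation of $f$ over the whole space.

\begin{lemma}\label{lem:inv}
Let Assumption \ref{as:1} hold and let $x_{k+1}$ satisfy \eqref{eq:des} and \eqref{eq:inx}. Then
\begin{equation}\label{eq:inv}
(f+Q_j)(z_j)\le\inf_{y\in\R^n}(f+Q_j)(y)+H\rho_j^{p+1}\qquad\forall j\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Let $j=0$, so that $\rho_0=r$. If $\|y-x_k\|\le D_k$, then \eqref{eq:model}, \eqref{eq:inx} and $\mu>M+L$ give
\[
f(z_0)\le s_M(z_0;x_k)\le s_M(y;x_k)+\frac{\theta r^{p+1}}{(p+1)!}\le(f+Q_0)(y)+\frac{\theta r^{p+1}}{(p+1)!}.
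\]
If $\|y-x_k\|>D_k$, then $(f+Q_0)(y)\ge f^*+(f(x_k)-f^*)\ge f(z_0)$. Adding $Q_0(z_0)=\mu r^{p+1}/(p+1)!$ proves \eqref{eq:inv} for $j=0$.

Suppose \eqref{eq:inv} holds for $j$. For $y\notin\mathcal B_j$, the choice of $\lambda_j$ gives
\[
(f+Q_{j+1})(y)\ge(f+Q_j)(z_j)-H\rho_j^{p+1}+\lambda_j\rho_{j+1}^q=(f+Q_{j+1})(z_j).
\]
Thus $f+Q_{j+1}$ has the same infimum over $\mathcal B_j$ as over $\R^n$. On $\mathcal B_j$ the model error is at most $L\rho_{j+1}^{p+1}/(p+1)!$. Applying this on both sides of \eqref{eq:sub}, we get
\[
(f+Q_{j+1})(z_{j+1})\le\inf(f+Q_{j+1})+\frac{2L+\theta}{(p+1)!}\rho_{j+1}^{p+1}.
\]
Since $\mu>2L$, the induction is complete.
\end{proof}

\subsection{Superlinear convergence rate}
The next theorem is our main result.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:1} hold, let $(x_k)_{k\ge0}$ satisfy \eqref{eq:des} and \eqref{eq:inx}, and let $(z_j)_{j\ge0}$ be generated by Algorithm \ref{alg:ref} from any index $k$. Put $\Gamma:=2^p(p+9)H$. Then $(z_j)_{j\ge0}$ converges to a point $z_*\in\dom f$, and:
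\begin{enumerate}
\item For all $j\ge0$,
\[
\|z_j-z_*\|\le2r\,2^{-\omega^{j+1}},\qquad|f(z_j)-f(z_*)|\le3\Gamma r^{p+1}2^{-\omega^{j+1}}.
\]
\item We have $S_f(z_*)\le\Gamma r^p$. If $q=2$, then $z_*$ is $(\Gamma r^p,\,p\Gamma r^{p-1})$-second-order stationary.
\item If $k$ is the index of a shortest step among the first $K$ steps of RHOTA, then
\[
r^{p+1}\le\frac{(p+1)!\,\Delta}{(M-L)K},\qquad S_f(z_*)\le\Gamma\left(\frac{(p+1)!\,\Delta}{(M-L)K}\right)^{\frac p{p+1}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $r=0$, the first part of the proof of Lemma \ref{lem:inv} shows that $x_k$ minimizes $f+Q_0$. We have $\nabla Q_0(x_k)=0$, and also $\nabla^2Q_0(x_k)=0$ if $p\ge2$, so all claims hold. Let $r>0$. Since $q\omega^{j+1}=(p+1)\omega^j$ and $p+1-q\ge1$,
\[
\lambda_j=2^{p+1-(p+1-q)j}Hr^{p+1-q},\qquad\Lambda:=\sum_{j\ge0}\lambda_j\le2^{p+2}Hr^{p+1-q}.
\]
Moreover $\rho_{j+1}\le\rho_j/2$, so for $i\ge j$,
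\[
\|z_i-z_j\|\le2\rho_{j+1}\le2r\,2^{-\omega^{j+1}}\le r.
\]
Hence $z_j\to z_*$ with $\|z_j-z_*\|\le2\rho_{j+1}$. The functions $Q_j$ converge uniformly on bounded sets to the convex function $Q_\infty:=Q_0+\sum_{j\ge0}\lambda_j\|\cdot-z_j\|^q$. By lower semicontinuity and \eqref{eq:inv},
\begin{equation}\label{eq:min}
(f+Q_\infty)(z_*)\le\liminf_{j\to\infty}(f+Q_j)(z_j)\le(f+Q_\infty)(y)\qquad\forall y\in\R^n.
\end{equation}

Let $\mathcal C$ be the closed convex hull of $(z_j)_{j\ge0}$. It has diameter at most $r$ and lies within distance $2r$ of $x_k$. Therefore, for $0\le j\le\infty$, every subgradient of $Q_j$ at a point of $\mathcal C$ has norm at most
\begin{equation}\label{eq:lip}
(p+1)H(2r)^p+q\Lambda r^{q-1}\le\Gamma r^p.
\end{equation}
Together with \eqref{eq:min} and \eqref{eq:fermat}, this gives $S_f(z_*)\le\Gamma r^p$. If $q=2$, then $p\ge2$, $Q_\infty$ is $C^2$, and
\[
\|\nabla^2Q_\infty(z_*)\|\le p(p+1)H(2r)^{p-1}+2\Lambda\le2^{p-1}(p^2+p+16)Hr^{p-1}\le p\Gamma r^{p-1}.
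\]
Expanding $Q_\infty$ at $z_*$ in \eqref{eq:min} yields \eqref{eq:second} with $v=-\nabla Q_\infty(z_*)$. This proves the second assertion.

By \eqref{eq:lip}, each $Q_j$ is $\Gamma r^p$-Lipschitz on $\mathcal C$. Hence \eqref{eq:min} with $y=z_j$ and \eqref{eq:inv} with $y=z_*$ give
\[
-2\Gamma r^p\rho_{j+1}\le f(z_j)-f(z_*)\le2\Gamma r^p\rho_{j+1}+H\rho_j^{p+1}.
\]
Since $H\rho_j^{p+1}=\lambda_j\rho_{j+1}^q\le\Lambda r^{q-1}\rho_{j+1}\le\Gamma r^p\rho_{j+1}$, the first assertion follows. The third follows by summing \eqref{eq:dec}.
\end{proof}

\begin{remark}
The rates hold from $j=0$ on, and their constants involve neither the dimension nor any conditioning of $\nabla F$. This is possible because $z_*$ is only approximately stationary. Its stationarity bound has the same order as that of the auxiliary point in \cite[Theorem 4.3]{NN25}.
\end{remark}

\subsection{Evaluation complexity}
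An \emph{oracle call} at $x$ returns $F(x),\dots,D^pF(x)$.

\begin{corollary}\label{cor:upper}
Let Assumption \ref{as:1} hold, let $q\in\{1,2\}$ with $q\le p$, and let $0<\delta\le R/2$. Take $M=2L$, $\mu=4L$ and $\theta\le L$. Run RHOTA until $r_k\le R/75$, and then run Algorithm \ref{alg:ref}. An $(\epsilon,\delta)$-solution of order $q$ is obtained after at most
\[
C_p\,\Delta L^{\frac1p}\epsilon^{-\frac{p+1}p}+\log_{\omega}\log_2\frac R\delta+2
\]
oracle calls.
\end{corollary}
\begin{proof}
By \eqref{eq:dec}, at most $C_p\Delta/(LR^{p+1})=C_p\Delta L^{1/p}\epsilon^{-(p+1)/p}$ steps are longer than $R/75$. For all $p$ we have $p\Gamma\le5p\,2^p(p+9)L/(p+1)!\le75L$. Hence $\Gamma r^p\le LR^p=\epsilon$ and, for $p\ge2$, $p\Gamma r^{p-1}\le LR^{p-1}=\epsilon/R$. It remains to take $j=\lceil\log_\omega\log_2(R/\delta)\rceil$ in Theorem \ref{th:main}.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}
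In this section an algorithm may be randomized, knows $g$ and $h$, and has unlimited computing power. An oracle call at any point of $\R^n$ returns the derivatives of $F$ of all orders. The output need not be a queried point.

\begin{theorem}\label{th:lower}
Let $q\in\{1,2\}$, $q\le p$ and $\omega=(p+1)/q$. There are $c_p,C_p>0$ with the following property. Let $L,\epsilon>0$, $\Delta\ge C_p\epsilon R$ and $0<\delta\le c_pR$. Then there are dimensions $n,m$, convex functions $g,h$ and a random $C^\infty$ map $F$ such that:
\begin{enumerate}
\item Every realization satisfies Assumption \ref{as:1}, $L_g\|L_p\|\le L$ and $f(0)-f^*\le\Delta$.
\item Every algorithm that makes at most
\[
c_p\,\Delta L^{\frac1p}\epsilon^{-\frac{p+1}p}+\log_\omega\log_2\frac R\delta
\]
oracle calls returns an $(\epsilon,\delta)$-solution of order $q$ with probability at most $1/4$.
\end{enumerate}
\end{theorem}

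The first term alone is the bound of Carmon, Duchi, Hinder and Sidford \cite{CDHS20} for smooth minimization. We use their construction through the following statement, which is \cite[Section 5.2, Lemmas 5 and 6]{CDHS20} with failure probability $1/8$.

\begin{lemma}[\cite{CDHS20}]\label{lem:cdhs}
There are constants $\beta_2,\beta_3,\dots$ such that, for every integer $N\ge1$ and all sufficiently large $n$, there is a random $C^\infty$ function $\phi:\R^{n-1}\to\R$ with these properties. Every realization satisfies $\phi(0)-\inf\phi\le12N$ and $\|D^i\phi\|\le\beta_i$ for all $i\ge2$. For every randomized algorithm that receives all derivatives of $\phi$ at its queries, with probability at least $7/8$ its first $N$ queries all satisfy $\|\nabla\phi(x)\|>1/2$.
\end{lemma}

We add one variable $t$ and hide its value at the stationary points in nested random sets $E_0\supset E_1\supset\dots\supset E_J$. The algorithm learns nothing about these sets until it has made $\nabla\phi$ small. After that it learns one set per call. Until the final rescaling we work with
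\[
\epsilon_0:=\tfrac18,\qquad L_0:=5(\beta_{p+1}+2^{p+1}+1),\qquad R_0:=(\epsilon_0/L_0)^{1/p},\qquad\gamma_0:=\epsilon_0/R_0.
\]

\subsection{Nested random sets}
Fix integers $N,J\ge1$, and let $a$ be a large constant depending only on $p$. Put $d_0:=1$ and, for $j\ge1$,
\[
K_j:=2^{j+5},\qquad\eta_j:=2^{-aj^2}d_{j-1}^{p+1},\qquad d_j:=\ell_j/K_j,
\]
where $\ell_j$ is the largest integer power of $2$ with $\ell_j^q\le2^{-aj^2}\eta_j$. Then $d_{j-1}/\ell_j$ is a positive integer, and
\[
\log_2(1/d_j)\le\omega\log_2(1/d_{j-1})+2aj^2+j+6.
\]
Since $\omega>1$, it follows that
\begin{equation}\label{eq:scale}
\log_2(1/d_J)\le\bar C\omega^J,\qquad\bar C:=\sum_{j\ge1}(2aj^2+j+6)\,\omega^{-j}<\infty.
\end{equation}

Let $\xi_j$ be uniform on $\{0,\dots,K_j-1\}$, with $\phi,\xi_1,\dots,\xi_J$ independent. Put $E_0:=[0,1]$. To define $E_j$, cut $E_{j-1}$ into closed intervals of the grid $\ell_j\mathbb Z$, called the \emph{cells of level $j$}. If $q=1$, keep only the leftmost cell. If $q=2$, keep all cells. Let $E_j$ be the union of the intervals
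\[
[c+\xi_jd_j,\;c+(\xi_j+1)d_j]
\]
over the kept cells $[c,c+\ell_j]$. The closed sets $U_j:=\{t:\dist(t,E_j)\le d_j\}$ decrease with $j$. For fixed $t$, the interval $[t-d_j,t+d_j]$ meets at most four intervals $[id_j,(i+1)d_j]$, and such an interval is part of $E_j$ only if $i\equiv\xi_j\pmod{K_j}$. Thus
\begin{equation}\label{eq:guess}
\mathbb P(t\in U_j\mid\xi_1,\dots,\xi_{j-1})\le4/K_j=2^{-j-3}.
\end{equation}

Let $B_j$ be the convolution of the characteristic function of $\{t:\dist(t,E_j)\le d_j/2\}$ with a fixed mollifier rescaled to $[-d_j/2,d_j/2]$. Then $B_j=1$ on $E_j$, $B_j=0$ outside $U_j$, and $|B_j^{(i)}|\le C_pd_j^{-i}$ for $0\le i\le p+1$. Fix a $C^\infty$ function $\zeta:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and define
\[
\chi(x):=\zeta\Big(\frac{4-16\|\nabla\phi(x)\|^2}3\Big),\qquad b_j(x,t):=\eta_j\,\chi(x)B_{j-1}(t).
\]
We have $\chi=1$ where $\|\nabla\phi\|\le1/4$, and $\chi=0$ where $\|\nabla\phi\|\ge1/2$. By the chain rule and Lemma \ref{lem:cdhs}, the derivatives of $\chi$ up to order $p+1$ are bounded by $C_p$. Those of $b_j$ are therefore bounded by $C_p2^{-aj^2}$, with $C_p$ independent of $a$. For $a$ large,
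\begin{equation}\label{eq:small}
\sum_{j=1}^J\ \max_{0\le i\le p+1}\ \sup\|D^ib_j\|\le\frac18.
\end{equation}
Both of our instances have the form
\begin{equation}\label{eq:form}
F(x,t)=\Phi\big(\phi(x),t,u(x,t)\big),\qquad u:=\sum_{j=1}^Jb_jv_j,
\end{equation}
where $\Phi$ is a deterministic polynomial map and $v_j$ is a vector of norm at most one determined by $\xi_1,\dots,\xi_j$. By \eqref{eq:small}, $\|u\|\le1/8$ and $\|\nabla u\|\le1/8$.

\begin{lemma}\label{lem:hide}
Let $F$ have the form \eqref{eq:form}. If an algorithm makes at most $N+J-1$ oracle calls, then with probability at least $3/4$ its output $(x,t)$ satisfies $\dist(t,E_J)>d_J$.
\end{lemma}
\begin{proof}
We may assume that exactly $N+J-1$ calls are made, and regard the output as point number $N+J$. Let $F^{(j)}$ be obtained by keeping only the first $j$ terms of $u$. It depends only on $\phi,\xi_1,\dots,\xi_j$. Moreover, $F=F^{(0)}$ on the open set $\{\|\nabla\phi(x)\|>1/2\}$, and $F=F^{(j)}$ on the open set $\{t\notin U_j\}$.

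Consider a modified run, with the same random seed, in which the first $N$ calls are answered with $F^{(0)}$ and call $N+j$ is answered with $F^{(j)}$. Denote its points by $(x^i,t^i)$. The first $N$ points are produced by an algorithm that sees only derivatives of $\phi$. By Lemma \ref{lem:cdhs}, with probability at least $7/8$ we have $\|\nabla\phi(x^i)\|>1/2$ for all $i\le N$. For $1\le j\le J$, the number $t^{N+j}$ is determined by the seed, $\phi$ and $\xi_1,\dots,\xi_{j-1}$. By \eqref{eq:guess}, with probability at least $7/8$ we have $t^{N+j}\notin U_j$ for all these $j$.

On the intersection of the two events, every answer in the modified run is the true answer. The modified run is then the true run, and $t^{N+J}\notin U_J$.
\end{proof}

\subsection{First-order stationary points}
For $q=1$ we hide the root of a scalar equation; compare the classical study of optimal orders in root finding \cite{BWW73}.

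\begin{lemma}\label{lem:q1}
Let $q=1$. There are deterministic convex $g,h$ and a map $F$ of the form \eqref{eq:form} such that $L_g\|L_p\|\le L_0$, $f(0)-f^*\le13N$, and every $\epsilon_0$-stationary point $(x,t)$ has $t\in E_J$.
\end{lemma}
\begin{proof}
Take $v_j:=\xi_jd_j/\eta_j\in[0,1]$, $F:=(\phi(x),\,t-u(x,t))$, $g(y_1,y_2):=y_1+|y_2|$ and $h:=0$. The two bounds follow from Lemma \ref{lem:cdhs} and \eqref{eq:small}. The subgradients of $f$ are
\[
\big(\nabla\phi(x)-\lambda\nabla_xu,\ \lambda(1-\partial_tu)\big),\qquad\lambda\in\partial|\cdot|(t-u).
\]
Suppose one of them has norm at most $1/8$. The last component gives $|\lambda|\le1/7$, and hence $t=u(x,t)$. The first gives $\|\nabla\phi(x)\|\le1/4$, and hence $\chi(x)=1$. So $t$ is the unique fixed point of the contraction $u(x,\cdot)=\sum_j\xi_jd_jB_{j-1}$. The left endpoint $\sum_j\xi_jd_j$ of the interval $E_J$ is a fixed point, because all $B_{j-1}$ equal one there. Thus $t\in E_J$.
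\end{proof}

\subsection{Second-order stationary points}
For $q=2$ we make $f$ strongly concave in $t$ outside $E_J$. On a cell of length $\ell_j$ this needs a perturbation of size about $\ell_j^2$. A perturbation of size about $d_{j-1}^{p+1}$ can be hidden near $E_{j-1}$, and this balance produces the order $(p+1)/2$.

\begin{lemma}\label{lem:q2}
Let $q=2\le p$. There are deterministic convex $g,h$ and a map $F$ of the form \eqref{eq:form} such that $L_g\|L_p\|\le L_0$, $f(0)-f^*\le13N$, and every $(\epsilon_0,\gamma_0)$-second-order stationary point $(x,t)$ has $t\in E_J$.
\end{lemma}
\begin{proof}
\emph{Step 1: concave perturbations.} Define $W_j:\R\to\R$ to be zero outside $E_{j-1}$ and, on each cell $[c,c+\ell_j]$ of level $j$,
\[
W_j(c+s):=-\kappa_j\Big[\big(1-\zeta(s/d_j-\xi_j)\big)s^2+\zeta(s/d_j-\xi_j)(\ell_j-s)^2\Big],\qquad0\le s\le\ell_j,
\]
with $\kappa_j>0$ chosen below. Both $W_j$ and $W_j'$ vanish at the ends of each cell. So $W_j$ is $C^1$ and piecewise $C^\infty$. Away from the ends of the cells, for an absolute constant $C_0$,
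\begin{equation}\label{eq:W}
|W_j|\le\kappa_j\ell_j^2,\qquad|W_j''|\le C_0K_j^2\kappa_j,\qquad W_j''=-2\kappa_j\ \text{ on }E_{j-1}\setminus E_j.
\end{equation}
Choose $\kappa_j:=1+\gamma_0+\sum_{i<j}C_0K_i^2\kappa_i$. Then $\kappa_{j+1}=(1+C_0K_j^2)\kappa_j$, so $\kappa_j\le2^{C_pj^2}$ with $C_p$ independent of $a$. Put
\[
\psi(t):=(t-\tfrac12)^2+\sum_{j=1}^JW_j(t).
\]
Let $t\in[0,1]\setminus E_J$ with $t\notin d_J\mathbb Z$, and let $j$ be the first index with $t\notin E_j$. The functions $W_i$ with $i>j$ vanish near $t$, so \eqref{eq:W} gives
\begin{equation}\label{eq:concave}
\psi''(t)\le2+\sum_{i<j}C_0K_i^2\kappa_i-2\kappa_j\le-2\gamma_0.
\end{equation}

\emph{Step 2: a deterministic convex outer function.} Let $\Sigma$ be the finite set of all possible strings $(\xi_1,\dots,\xi_j)$, $1\le j\le J$. A string $\sigma$ of length $j$ determines a function $W_j$, and we set $w_\sigma:=W_j/\eta_j$. The map $w=(w_\sigma)_{\sigma\in\Sigma}:\R\to\R^\Sigma$ is deterministic and has a bounded Lipschitz derivative. For $a$ large, \eqref{eq:W} and the choice of $\ell_j$ give
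\[
\|w(t)\|\le\sum_{j\ge1}K_1\cdots K_j\,\kappa_j\,2^{-aj^2}\le1.
\]
Let $A:=1+\sup\|w'\|^2+\operatorname{Lip}(w')$ and
\[
G(t,z):=\langle z,w(t)\rangle+\|z\|^2+At^2,\qquad t\in[0,1],\ z\in\R^\Sigma,\ \|z\|\le1.
\]
Along a segment with direction $(\dot t,\dot z)$, the function $G$ is $C^1$ and piecewise smooth, with second derivative
\[
\dot t^2\langle z,w''\rangle+2\dot t\langle\dot z,w'\rangle+2\|\dot z\|^2+2A\dot t^2\ge0.
\]
Hence $G$ is convex. Also $|\partial_tG|\le3A$ and $\|\nabla_zG\|\le3$. Thus $(y,z)\mapsto G(y/A,z)$ is convex and $\sqrt{18}$-Lipschitz on its convex domain. Its infimal convolution $\tilde G$ with $\sqrt{18}\,\|\cdot\|$ is a convex extension to the whole space, with the same Lipschitz constant.

Let $v_j$ be the coordinate vector of $\R^\Sigma$ indexed by the actual string $(\xi_1,\dots,\xi_j)$. Define
\[
F(x,t):=\big(\phi(x)-\|u(x,t)\|^2-At^2,\ At,\ u(x,t)\big),\qquad g(y_1,y_2,z):=y_1+\tilde G(y_2,z),
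\]
and let $h(x,t):=(t-\frac12)^2$ for $t\in[0,1]$ and $h(x,t):=+\infty$ otherwise. Then $L_g\le5$. Since $p\ge2$, the terms containing $A$ have zero derivative of order $p+1$. So \eqref{eq:small} and the Leibniz rule give $\|L_p\|\le\beta_{p+1}+2^{p+1}+1$. For $t\in[0,1]$,
\[
f(x,t)=\phi(x)+(t-\tfrac12)^2+\langle u(x,t),w(t)\rangle,\qquad\langle u(x,t),w(t)\rangle=\chi(x)\sum_{j=1}^JW_j(t),
\]
where we used that $B_{j-1}=1$ on the support of $W_j$. As $|\langle u,w\rangle|\le1/8$, we get $f(0)-f^*\le13N$.

\emph{Step 3: location of the stationary points.} Let \eqref{eq:second} hold at $(x,t)$ with $\|v\|\le1/8$ and $\gamma=\gamma_0$. The function $f(\cdot,t)$ is smooth, so $\|\nabla_xf(x,t)\|\le1/8$. Since $\|\nabla_xu\|\le1/8$ and $\|w\|\le1$, we get $\|\nabla\phi(x)\|\le1/4$. Hence $\chi(x)=1$ and $f(x,\cdot)=\phi(x)+\psi$ on $[0,1]$.

Since $\psi'(0)=-1$ and $\psi'(1)=1$, condition \eqref{eq:second} excludes $t\in\{0,1\}$. So the last component of $v$ equals $\psi'(t)$. If $t\notin E_J$, then \eqref{eq:concave} holds almost everywhere near $t$, because $E_J$ is closed. This gives $\psi(t+s)\le\psi(t)+\psi'(t)s-\gamma_0s^2$ for small $s$, which contradicts \eqref{eq:second}.
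\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
Let $\nu:=R/R_0$. Take the instance of Lemma \ref{lem:q1} or Lemma \ref{lem:q2}. Replace $F$ by $F(\cdot/\nu)$, $g$ by $(\epsilon\nu/\epsilon_0)g$, and $h$ by $(\epsilon\nu/\epsilon_0)h(\cdot/\nu)$. This turns the constants $L_0,\epsilon_0,\gamma_0$ into $L,\epsilon,\epsilon/R$, and multiplies distances by $\nu$. Choose
\[
N:=\Big\lfloor\frac{\epsilon_0\Delta}{13\,\epsilon\nu}\Big\rfloor,\qquad J:=\Big\lfloor\log_\omega\frac{\log_2(\nu/\delta)}{\bar C}\Big\rfloor.
\]
Both are at least one when $\Delta/(\epsilon R)$ and $R/\delta$ exceed suitable constants depending on $p$. The initial gap is then at most $\Delta$, and $\nu d_J\ge\delta$ by \eqref{eq:scale}. By Lemma \ref{lem:hide}, an algorithm with at most $N+J-1$ calls fails with probability at least $3/4$. Finally,
\[
N+J-1\ge\frac{\epsilon_0R_0}{13}\cdot\frac\Delta{\epsilon R}+\log_\omega\log_2\frac R\delta-C_p.
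\]
Once $\Delta/(\epsilon R)=\Delta L^{1/p}\epsilon^{-(p+1)/p}$ is large enough, half of the first term absorbs the last one. \qed

\begin{remark}
Corollary \ref{cor:upper} and Theorem \ref{th:lower} together prove \eqref{eq:exact}. Letting $\delta\to0$ shows that no finite worst-case bound exists for returning an $\epsilon$-stationary point itself. Some auxiliary point is therefore unavoidable in a statement such as \eqref{eq:old}.
\end{remark}

\section{Application to nonlinear least-squares}\label{sec:nls}
Let $f=\|F(\cdot)\|$, so that $\nabla f=\nabla F^TF/\|F\|$ where $F\ne0$. For problems that may be rank-deficient, Cartis, Gould and Toint \cite{CGT13} proposed the stopping test
\begin{equation}\label{eq:cgt}
\|F(x)\|\le\epsilon_P\qquad\text{or}\qquad\|\nabla f(x)\|\le\epsilon.
\end{equation}
For even $p$, the bound in \cite{CGT15} combines $\epsilon^{-(p+1)/p}$ with a fractional power of $1/\epsilon_P$; see also \cite{GRS19} for tensor-Newton methods. We reach \eqref{eq:cgt} with a doubly logarithmic dependence on $\epsilon_P$.

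Suppose that Assumption \ref{as:1} holds with $p\ge2$, that $\|\nabla F\|\le L_F$, and that $\nabla F$ is $L_J$-Lipschitz with $L_J>0$. Put $\tau:=\epsilon^2/(12800L_J)$. The method has two phases.

\emph{Phase 1.} Let $M=2L$. While $f(x_k)>\tau$ and $\|\nabla f(x_k)\|>\epsilon$, compute $x_{k+1}$ satisfying \eqref{eq:des} and, in place of \eqref{eq:inx}, the local condition
\begin{equation}\label{eq:local}
\|T_p^F(x_{k+1};x_k)\|\le\tau/2\qquad\text{or}\qquad\|\nabla s_M(x_{k+1};x_k)\|\le\epsilon/2.
\end{equation}
The model is coercive, and it is $C^2$ where $T_p^F\ne0$. So gradient descent on the model with backtracking, started at $x_k$, finds such a point in finitely many steps.

\emph{Phase 2.} If Phase 1 ends with $f(x_k)>\tau$, return $x_k$. Otherwise switch to models of order one, with $L=L_J$, $M=2L_J$, $\mu=4L_J$ and $\theta=0$. Take one exact RHOTA step, run Algorithm \ref{alg:ref} with $q=1$, and return $z_j$ for $j=\lceil\log_2\log_2(2+L_F^2/(L_J\epsilon_P))\rceil$. All subproblems in this phase are convex.

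\begin{theorem}\label{th:nls}
Under these assumptions, let $0<\epsilon\le L_F$ and $\epsilon_P>0$. The method returns a point satisfying \eqref{eq:cgt} after at most
\[
C_pf(x_0)L^{\frac1p}\epsilon^{-\frac{p+1}p}+\frac{9L_F}\epsilon\ln\Big(1+\frac{f(x_0)}\tau\Big)+\log_2\log_2\Big(2+\frac{L_F^2}{L_J\epsilon_P}\Big)+4
\]
oracle calls. For fixed problem constants this is $\mathcal O(\epsilon^{-(p+1)/p}+\log\log(1/\epsilon_P))$.
\end{theorem}
\begin{proof}
We use the inequality
\begin{equation}\label{eq:unit}
\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y\|}\qquad(y,y'\ne0).
\end{equation}
Consider a step of Phase 1 after which the phase continues, and put $e_k:=Lr_k^{p+1}/(p+1)!$. By \eqref{eq:dec}, $f(x_k)-f(x_{k+1})\ge e_k$. If the first alternative in \eqref{eq:local} holds, then \eqref{eq:taylor} gives $e_k\ge f(x_{k+1})-\tau/2\ge f(x_{k+1})/2$. Otherwise, \eqref{eq:taylor} and \eqref{eq:unit} give
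\[
\epsilon<\|\nabla f(x_{k+1})\|\le\frac\epsilon2+\frac{3L}{p!}r_k^p+\frac{2L_Fe_k}{f(x_{k+1})}.
\]
In both cases,
\[
\frac{3L}{p!}r_k^p\ge\frac\epsilon4\qquad\text{or}\qquad e_k\ge\frac\epsilon{8L_F}f(x_{k+1}).
\]
A step of the first kind decreases $f$ by at least $c_pL^{-1/p}\epsilon^{(p+1)/p}$. A step of the second kind decreases $\ln f$ by at least $\ln(1+\epsilon/(8L_F))\ge\epsilon/(9L_F)$, and leaves $f>\tau$. This gives the first two terms of the bound.

In Phase 2, \eqref{eq:model} holds with $p=1$ and $L=L_J$, and $\Gamma=40L_J$. By \eqref{eq:dec}, $L_Jr^2/2\le\tau$, that is, $r\le\epsilon/(80L_J)$. Theorem \ref{th:main} gives $S_f(z_*)\le\epsilon/2$ and
\[
\|z_j-z_*\|\le2^{-2^j}r\le\frac\epsilon{80(2L_J+L_F^2/\epsilon_P)}.
\]
Suppose $\|F(z_j)\|>\epsilon_P$. Since $L_F\|z_j-z_*\|<\epsilon_P$, we have $F(z_*)\ne0$, and so $\|\nabla f(z_*)\|\le\epsilon/2$. By \eqref{eq:unit},
\[
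\|\nabla f(z_j)\|\le\frac\epsilon2+\Big(L_J+\frac{2L_F^2}{\epsilon_P}\Big)\|z_j-z_*\|\le\epsilon.
\]
Thus $z_j$ satisfies \eqref{eq:cgt}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AZ18} Z. Allen-Zhu, \emph{How to make the gradients small stochastically}, arXiv:1801.02982, 2018.
\bibitem{BP87} J. M. Borwein and D. Preiss, \emph{A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions}, Trans. Amer. Math. Soc., 303: 517--527, 1987.
\bibitem{BWW73} R. Brent, S. Winograd and P. Wolfe, \emph{Optimal iterative processes for root-finding}, Numer. Math., 20: 327--341, 1973.
\bibitem{Bri26} D. S. Bridges, \emph{A constructive version of Ekeland's variational principle}, arXiv:2606.10339, 2026.
\bibitem{CDHS20} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184: 71--120, 2020; arXiv:1710.11606.
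\bibitem{CGT13} C. Cartis, N. I. M. Gould and Ph. L. Toint, \emph{On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization}, SIAM J. Optim., 23: 1553--1574, 2013.
\bibitem{CGT15} C. Cartis, N. I. M. Gould and Ph. L. Toint, \emph{Improved worst-case evaluation complexity for potentially rank-deficient nonlinear least-Euclidean-norm problems using higher-order regularized models}, Technical Report NA 15-17, University of Oxford, 2015.
\bibitem{CGT20} C. Cartis, N. I. M. Gould and Ph. L. Toint, \emph{Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions}, arXiv:2001.10802, 2020.
\bibitem{DIL21} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, \emph{Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria}, Math. Program., 185: 357--383, 2021.
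\bibitem{DP19} D. Drusvyatskiy and C. Paquette, \emph{Efficiency of minimizing compositions of convex functions and smooth maps}, Math. Program., 178: 503--558, 2019.
\bibitem{Eke74} I. Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl., 47: 324--353, 1974.
\bibitem{GU26} B. Gebken and M. Ulbrich, \emph{Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models}, arXiv:2603.23236, 2026.
\bibitem{GRS19} N. I. M. Gould, T. Rees and J. A. Scott, \emph{Convergence and evaluation-complexity analysis of a regularized tensor-Newton method for solving nonlinear least-squares problems}, Comput. Optim. Appl., 73: 1--35, 2019.
\bibitem{KS22} G. Kornowski and O. Shamir, \emph{Oracle complexity in nonsmooth nonconvex optimization}, arXiv:2104.06763, 2021.
\bibitem{LW26} C.-p. Lee and S. J. Wright, \emph{Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions}, arXiv:2602.10470, 2026.
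\bibitem{NN25} Y. Nabou and I. Necoara, \emph{Regularized higher-order Taylor approximation methods for composite nonlinear least-squares}, arXiv:2503.02370, 2025.
\bibitem{Nes07} Yu. Nesterov, \emph{Modified Gauss--Newton scheme with worst case guarantees for global performance}, Optim. Methods Softw., 22: 469--483, 2007.
\bibitem{NP06} Yu. Nesterov and B. T. Polyak, \emph{Cubic regularization of Newton method and its global performance}, Math. Program., 108: 177--205, 2006.
\bibitem{RW98} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\end{thebibliography}

\end{document}
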